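\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\un}{\mathrm{u}}
\newcommand{\pn}{\mathrm{pn}}
\newcommand{\pu}{\mathrm{pu}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Every Positive-Negative Learner Has\\ a Positive-Unlabeled Counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

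%-------------------------------------------------------------------------
\begin{abstract}
\emph{Positive-unlabeled}~(PU) learning is usually compared with \emph{positive-negative}~(PN) learning for a particular algorithm or function class. We make the comparison for all algorithms and all distributions at once. Given any PN learner that uses $n$ negative data, there is a PU learner that replaces them with $m\ge2n$ positive and $m$ unlabeled data, and whose misclassification rate is larger by at most $\cO((n/m)\ln(m/n))$ on \emph{every} distribution with the given class prior. The standard reduction by enumeration loses $\cO(\sqrt{n/m})$. If a constant factor in the excess risk is tolerated, the worst-case loss at a given ratio $n/m$ is $\Theta(n/m)$, and for separable classes it is $\exp(-\Theta(m/n))$. Hence, under arbitrary distributional assumptions, a PN rate $n^{-a}$ implies a PU rate $n^{-a/(1+a)}$, or $(\ln n/n)^a$ for separable classes. For $a\le1$ both rates are the best possible, even with infinite unlabeled data and a free choice of which class to discard.
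\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}

A binary classifier can be trained from \emph{positive}~(P) and \emph{unlabeled}~(U) data alone \citep{denis98,liu02,elkan08,duplessis14}. How much is lost by giving up the \emph{negative}~(N) data? Niu et al.\ \citep{niu16} approached this question through upper bounds on the estimation errors of three empirical risk minimizers, in PN, PU and NU learning. They found that with infinite U data, apart from one boundary case, the PU bound or the NU bound falls below the PN bound. Later work improved the risk estimators \citep{kiryo17,sakai17,hirose26} and obtained upper and lower bounds for classes of finite VC dimension \citep{coudray22,mansouri25}. These guarantees fix a function class and pass through its capacity. They say little about a supervised method that works well for some other reason, or for a reason that nobody knows. We show that PU learning can match any such method, and we determine the price.

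%-------------------------------------------------------------------------
\paragraph{Problem settings}
We use the two-sample setting of \citep{niu16}. The \emph{class-prior probability} $\pi\in(0,1)$ is known, and $\cP_\pi$ is the set of all joint densities $p(x,y)$ on $\bR^d\times\{\pm1\}$ with $p(Y=+1)=\pi$. P, N and U data are drawn independently from the class-conditional densities $p_+$ and $p_-$ and from the marginal density $\pi p_++(1-\pi)p_-$. A classifier $g:\bR^d\to[0,1]$ gives the probability of predicting $+1$. Its \emph{risk} and \emph{excess risk} w.r.t.\ the zero-one loss are
\[ I_p(g)=\pi\bE_+[1-g(X)]+(1-\pi)\bE_-[g(X)],\qquad \cE_p(g)=I_p(g)-I_p^*, \]
where $\bE_\pm$ is the expectation under $p_\pm$ and $I_p^*=\inf_gI_p(g)\le\pi$. We call $p$ \emph{separable} if $I_p^*=0$.

A \emph{learner} is any Borel map from a training set and a point $x$ to $[0,1]$. Randomized algorithms are covered by averaging over their coins. For a learner $A$, we write $I_p(A)$ and $\cE_p(A)$ for the expectations over the training set.

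We compare a \emph{PN learner}, which has a set $\cX_+$ of $n_+$ P data together with $n_-$ N data, against a \emph{PU learner}, which has $\cX_+$, $m$ further P data and $n_\un$ U data. The comparison is governed by
\begin{equation}
  \label{eq:beta}
  \beta=\left(\pi/m+1/n_\un\right)/\left((1-\pi)/n_-\right).
\end{equation}
We assume $\pi n_-\ge1$. Since a learner may ignore data, $n_-$ can otherwise be replaced with $\lceil1/\pi\rceil$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

%-------------------------------------------------------------------------
\paragraph{Contributions}
Our results concern actual risks, and they need no assumption on a function class or on the densities.
\begin{itemize}
  \item Finite-sample case: For every PN learner $A$ there is a PU learner $B$ such that
  \[ I_p(B)\le I_p(A)+C\pi\beta\ln(e+1/\beta)\qquad\text{for all }p\in\cP_\pi. \]
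  One can also achieve $\cE_p(B)\le3\cE_p(A)+C\pi\beta$ if $\pi\le1/2$, or $I_p(B)\le64I_p(A)+Ce^{-c/\beta}$. The dependence of the last two remainders on $\beta$ is optimal, and that of the first is optimal up to the logarithm.
  \item Asymptotic case: On any family of distributions, a PN rate $n^{-a}$ implies a PU rate $n^{-a/(1+a)}$, or $(\ln n/n)^a$ if the family is separable. For each $a\le1$, there are families on which both PU and NU learning are this slow given infinite U data.
\end{itemize}

The closest earlier result that we know of is the black-box reduction of Hopkins et al.\ \citep{hopkins24} from agnostic to realizable learning. It runs a learner on all labelings of an unlabeled sample and selects among the outputs by validation. The same argument applies to PU learning, and for fixed $\pi$ it gives a remainder of order $\sqrt\beta$, or $\beta$ in the separable case. To imitate a learner of accuracy $\varepsilon$, it thus multiplies the sample size by $1/\varepsilon^2$, or by $1/\varepsilon$. We reduce these factors to $1/\varepsilon$ and $\ln(1/\varepsilon)$, and show that they cannot be reduced further.

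Other general conversions are narrower in scope. The conversion of Denis \citep{denis98} is for statistical query algorithms. Elkan and Noto \citep{elkan08} train a supervised learner to separate P from U, so that its accuracy on the original distribution is not inherited. For invertible label corruptions, van Rooyen and Williamson \citep{vanrooyen15} transfer those bounds that are proved by PAC-Bayesian or two-point arguments.

%-------------------------------------------------------------------------
\paragraph{Organization}
Section~\ref{sec:Estimator} extends unbiased estimation from risks to learners. Section~\ref{sec:Comparison} contains the comparisons, and Section~\ref{sec:Artificial} describes the distributions on which they are tight. The longer proofs are collected in Appendix~\ref{sec:Proof}.

%-------------------------------------------------------------------------
\section{Unbiased estimators to risks and to learners}
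\label{sec:Estimator}

It is convenient to merge the $m$ further P data and the U data into a single \emph{stream}. Let $Z=1$ if $Y=+1$ and $Z=0$ otherwise. Define a distribution $Q$ of triples $(X,Z,S)$ as follows. With probability $\pi/(1+\pi)$, draw $X$ from $p_+$ and set $Z=S=1$. Otherwise, draw $(X,Y)$ from $p$ and set $S=0$. Then
\begin{equation}
  \label{eq:stream}
  Q(S=1\mid X,Z)=Z/2,\qquad q:=Q(Z=0)=(1-\pi)/(1+\pi),
\end{equation}
and $X$ has density $p_+$ given $Z=1$ and $p_-$ given $Z=0$. Only the \emph{pair} $(X,S)$ is observed. The risk can be written with or without the hidden label:
\begin{align}
  \label{eq:risk-z}
  I_p(g)&=(1+\pi)\,\bE_Q\big[\tfrac12Z(1-g(X))+(1-Z)g(X)\big]\\
  \label{eq:risk-s}
  &=\pi+(1+\pi)\,\bE_Q\big[(1-3S)g(X)\big].
\end{align}
Replacing the expectation in \eqref{eq:risk-s} with an average over pairs gives an estimator $\widehat I(g)$, which is the stream version of the unbiased risk estimator of \citep{duplessis14}.

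Let $M=(\pi/m+1/n_\un)^{-1}$, so that
\begin{equation}
  \label{eq:M}
  n_\un\ge M,\qquad m\ge\pi M\ge1/\beta,\qquad \beta M=n_-/(1-\pi).
\end{equation}
To generate $\lfloor M/2\rfloor$ independent pairs, we need at most $n_\un$ U data and a binomial number of P data with mean at most $\pi M/2$. By Chernoff's bound, the P data run out with probability at most $e^{-\pi M/6}$. In that event we output $g=0$, whose risk is $\pi$. This adds at most $\pi e^{-1/(6\beta)}$ to the risk, which all of our remainders absorb. In the upper bounds, we may therefore suppose that \emph{the PU learner has $\cX_+$ and $\lfloor M/2\rfloor$ independent pairs}.

%-------------------------------------------------------------------------
\paragraph{On functions of many data}
A risk is an average over single points, whereas the output of a learner depends on all of its data jointly. Unbiased estimation is still possible, but the variance can be exponentially large. It is under control if the N data are slightly contaminated, that is, drawn from
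\[ p_\delta=(1-\delta)p_-+\delta p_+. \]
Let $\lambda(0)=(1-\delta)/q$ and $\lambda(1)=\delta(1+\pi)/\pi-\lambda(0)$. From $K+1$ pairs, define a random signed measure $\nu$ of total mass one by
\[ \int f\,\mathrm{d}\nu=f(X_0)+\frac1K\sum_{i=1}^K\lambda(S_i)\big(f(X_i)-f(X_0)\big). \]

\begin{lemma}
  \label{thm:unbiased}
  Let $0<\delta\le\pi\le1/2$ and $K\ge36\pi/\delta$, and let $\nu_1,\ldots,\nu_k$ be independent copies of $\nu$. For a bounded function $f$ of $k$ points, let $\hat f=\int f\,\mathrm{d}\nu_1\cdots\mathrm{d}\nu_k$. Then $\bE[\hat f]=\bE_{p_\delta^k}[f]$ and $\bE[\hat f^2]\le\bE_{p_\delta^k}[f^2]$.
\end{lemma}

The bound does not deteriorate with $k$. Its proof replaces one coordinate at a time, an idea borrowed from the tensorization of the \emph{less noisy} order between channels \citep{korner77,polyanskiy17}.

%-------------------------------------------------------------------------
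\section{Theoretical comparisons for arbitrary learners}
\label{sec:Comparison}

In each bound of this section, the PU learner $B$ depends on $A$, $\pi$ and the sample sizes, but not on $p$. Whatever structure of the data $A$ exploits, $B$ exploits as well.

%-------------------------------------------------------------------------
\subsection{Risk bounds}

We begin with the main result.

\begin{theorem}
  \label{thm:main}
  For every PN learner $A$ there is a PU learner $B$ such that, for all $p\in\cP_\pi$,
  \begin{equation}
    \label{eq:main}
    I_p(B)\le I_p(A)+C\pi\beta\ln(e+1/\beta).
  \end{equation}
\end{theorem}

The coefficient of $I_p(A)$ is one. We may thus subtract any benchmark from both sides, such as the best risk in a function class, and \eqref{eq:main} becomes a comparison of estimation errors. For fixed $n_-$ and $\pi$, the remainder is $\cO(\ln M/M)$. This is far below the precision $1/\sqrt M$ with which the PU data can evaluate even a single classifier.

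The logarithm disappears if we allow a constant factor in the excess risk.

\begin{theorem}
  \label{thm:excess}
  Let $\pi\le1/2$. For every PN learner $A$ there is a PU learner $B$ such that, for all $p\in\cP_\pi$,
  \[ \cE_p(B)\le3\,\cE_p(A)+C\pi\beta. \]
\end{theorem}

If we allow a constant factor in the risk itself, the remainder becomes exponentially small.

\begin{theorem}
  \label{thm:small}
  For every PN learner $A$ there is a PU learner $B$ such that, for all $p\in\cP_\pi$,
  \[ I_p(B)\le64\,I_p(A)+Ce^{-c/\beta}. \]
\end{theorem}

The learners in Theorems~\ref{thm:excess} and \ref{thm:small} are explicit and call $A$ as a black box. The first makes $A$ tolerate contaminated N data and then applies Lemma~\ref{thm:unbiased}. The second looks for a labeling of the stream that agrees with the P data and that $A$ can reproduce from a small part of it.

%-------------------------------------------------------------------------
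\subsection{Finite-sample comparisons}

For a family $\cP\subseteq\cP_\pi$, define the \emph{minimax excess risks} over PN and PU learners:
\[ \fM_\pn=\inf_A\sup_{p\in\cP}\cE_p(A),\qquad \fM_\pu=\inf_B\sup_{p\in\cP}\cE_p(B). \]
For $\pi\le1/2$, Theorem~\ref{thm:excess} gives $\fM_\pu\le3\fM_\pn+C\pi\beta$ for every family. Theorem~\ref{thm:small} gives $\fM_\pu\le64\fM_\pn+Ce^{-c/\beta}$ for every family of separable distributions. Both remainders are needed.

\begin{theorem}[Finite-sample comparisons]
  \label{thm:finite}
  Let $\pi\le1/2$, $n_+\le m$, $\beta\le1$ and $L\ge1$.
  \begin{enumerate}
    \item[(a)] If $\pi\beta n_-\ge512L^2$, there is a finite family with
    \[ \fM_\pu\ge\pi\beta/(2048L)\quad\text{and}\quad\fM_\pn\le8e^{-L}\,\fM_\pu. \]
    \item[(b)] If $n_\un\ge m/\pi$ and $\pi n_-\ge3Le^{16L/\beta}$, there is a finite family of separable distributions with
    \[ \fM_\pu\ge(\pi/6)e^{-16L/\beta}\quad\text{and}\quad\fM_\pn\le8e^{-L}\,\fM_\pu. \]
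  \end{enumerate}
  When $n_\un\ge m/\pi$, the members of each family share one marginal density, so that further U data do not help.
\end{theorem}

To read this theorem, suppose that a bound $\cE_p(B)\le\Lambda\cE_p(A)+r$ could always be achieved with some constant $\Lambda\ge1$. Taking $L=\ln(16\Lambda)$ forces $r\ge\fM_\pu/2$. For each $\beta$ and all large $n_-$, we therefore need $r=\Omega(\pi\beta)$ in general, and $r\ge\pi e^{-\cO(1/\beta)}$ on separable distributions, however large the constant $\Lambda$ is. The case $\Lambda=1$ shows that Theorem~\ref{thm:main} is optimal up to its logarithm.

%-------------------------------------------------------------------------
\subsection{Asymptotic comparisons}

Now fix $\pi$ and $\cP$. Let $\fM_\pn(n)$ be the minimax excess risk with $n$ P and $n$ N data, and let $\fM_\pu(n)$ be that with $n$ P and $n$ U data in total.

\begin{theorem}[Asymptotic comparisons]
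  \label{thm:asymptotic}
  Let $\pi\le1/2$, and let $\cP\subseteq\cP_\pi$ be any family with $\fM_\pn(n)=\cO(n^{-a})$ for some $a>0$. Then
  \begin{enumerate}
    \item[(a)] $\fM_\pu(n)=\cO(n^{-a/(1+a)})$;
    \item[(b)] $\fM_\pu(n)=\cO((\ln n/n)^a)$ if all members of $\cP$ are separable.
  \end{enumerate}
  Conversely, let $\pi=1/2$ and $0<a\le1$. In each of the two cases there is such a family on which the minimax excess risks of both PU and NU learning, with $n$ labeled data and infinite U data, are at least of the stated order.
\end{theorem}
\begin{proof}
  Take a PN learner with $n_+=n_-=k$, where $1/\pi\le k\le n/2$, and let $m=n-k$ and $n_\un=n$. Then $\beta\le4k/n$. Theorem~\ref{thm:excess} gives $\fM_\pu(n)=\cO(k^{-a}+k/n)$, and $k=\lceil n^{1/(1+a)}\rceil$ yields (a). In the separable case, Theorem~\ref{thm:small} gives $\fM_\pu(n)=\cO(k^{-a}+e^{-cn/k})$, and $k=\lfloor cn/(a\ln n)\rfloor$ yields (b). The converse is proved in Appendix~\ref{sec:proof-lower}.
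\end{proof}

These results show which part of the dichotomy of \citep{niu16} holds for actual risks. Let $n_\un\to\infty$. If we discard the N data and double the P data, then $\beta\to\beta^*=\pi n_-/((1-\pi)n_+)$. If we discard the P data and double the N data, the corresponding ratio tends to $1/\beta^*$. By Theorem~\ref{thm:main}, a class that is strongly over-represented relative to the prior can replace the other class at little cost, for every learner and every distribution. When the two samples are of comparable size, however, PU and NU learning can \emph{both} be polynomially worse than PN learning. This does not contradict \citep{niu16}, whose statement is about upper bounds.

%-------------------------------------------------------------------------
\subsection{Remarks}

Theorem~\ref{thm:main} rests on an inequality for two correlated bits. For a bit $Z$, a random variable $W$ and a convex function $f$ on $[0,1]$, let
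\[ \Delta_f(Z\mid W)=\bE\big[f(\bE[Z\mid W])\big]-f(\bE[Z])\ge0 \]
be the \emph{gain} from observing $W$. By \eqref{eq:risk-z}, a reduction of the Bayes risk is proportional to the gain in $v_0(\eta)=|\eta-2/3|$. For $0<\epsilon\le1/2$, define the convex functions
\begin{gather*}
  v(\eta)=\sqrt{(\eta-2/3)^2+\epsilon^2},\qquad \varphi(\eta)=2v(\eta)/\epsilon-\ln v(\eta),\\
  \chi(\eta)=\big\{(1-\eta)\ln(1-\eta)-(1-\eta+\epsilon)\ln(1-\eta+\epsilon)\big\}/\epsilon.
\end{gather*}

\begin{lemma}
  \label{thm:two-bits}
  Let $Z$ and $Z'$ be bits with any joint distribution. Let $S=Z\xi$ and $S'=Z'\xi'$, where $\xi$ and $\xi'$ are fair bits independent of each other and of $(Z,Z')$. Then
  \[ \Delta_v(Z\mid Z')\le2\Delta_v(Z\mid S')+16\Delta_\varphi(Z\mid S')+24\Delta_\chi(Z'\mid S). \]
\end{lemma}

Think of $Z$ as a test label and of $Z'$ as a training label. An N label is hard to imitate when it is \emph{surprising}: if $Z'=0$ has small probability, observing it can say much more about $Z$ than $S'$ does. Covariance is symmetric, however, so in this situation $S$ says a good deal about the rare event $Z'=0$. The last term of the lemma records this, with the roles of the two points exchanged. Because test and training points have the same distribution, that term is also a gain of the stream, and its total over the stream is only $\cO(\ln(1/\epsilon))$.

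Bounding posterior covariances by telescoping a potential is the idea of the \emph{pinning lemma} \citep{montanari08,raghavendra12}, and the passage from Bayes risks to a single learner is classical in the comparison of experiments \citep{lecam86}. Theorem~\ref{thm:excess} uses the Gibbs posterior \citep{catoni07} over subsamples; searching the subsamples of corrupted data also appears in \citep{hopkins24}. Theorem~\ref{thm:small} uses a code-length argument as in \citep{barron91}. It has relatives in coding theory, where decoding on the erasure channel is known to imply decoding on a binary symmetric channel for linear codes of sufficient distance \citep{hazla21}, and list decoding for general codes \citep{hazla22}.

The results are statistical and not computational. Theorem~\ref{thm:main} is an existence statement, the other two learners take exponential time, and $B$ need not output a classifier of the same form as $A$. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed while keeping the coefficient one.

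%-------------------------------------------------------------------------
\section{Artificial data}
\label{sec:Artificial}

In place of experiments, we give artificial families whose minimax risks can be bounded by hand. Let $\pi\le1/2$. A \emph{cell} is a unit cube, different cells are disjoint, and all densities are constant on cells. The P mass and N mass of a cell are the integrals of $\pi p_+$ and $(1-\pi)p_-$ over it. Any N mass not assigned below is placed on one further, purely negative cell.

\paragraph{Overlapping classes}
Let $k\ge1$, $0<\delta\le1/4$ and $w=\pi/(4k)$. The families $\cP^1(k,\delta)$ and $\cP^2(k,\delta)$ are indexed by $\theta\in\{\pm1\}^k$. For every $j\le k$ and $s=\pm1$ there are a \emph{message cell} and a \emph{target cell}, with the masses in Table~\ref{tab:cells}. The density $p_+$ is the same throughout $\cP^1$, and the marginal density is the same throughout $\cP^2$. The Bayes classifier is $+1$ on message cells and $-s\theta_j$ on target cells. A single N datum in a message cell reveals $\theta_j$, whereas a PU learner must detect a relative change of order $\delta$ in a count.

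\begin{table}[t]
  \centering\small
  \caption{Masses of the cells indexed by $(j,s)$.}
  \label{tab:cells}
  \begin{tabular}{lccc}
    \toprule
    & N mass & P mass in $\cP^1$ & P mass in $\cP^2$\\
    \midrule
    message cell & $w\delta(1+s\theta_j)$ & $w$ & $w(1-\delta s\theta_j)$\\
    target cell & $w(1+\delta s\theta_j)$ & $w$ & $w(1-\delta s\theta_j)$\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Separable classes}
Let $k\ge1$, $R\ge2$ and $w=\pi/(kR)$. The family $\cP^3(k,R)$ is a coupon-collector construction with $k$ groups of $R+1$ cells, each of mass $w$. In every group one unknown cell is purely negative and the others are purely positive. A PN learner finds the negative cell by seeing it once, whereas a PU learner must see all the others.

\begin{lemma}
  \label{thm:families}
  Let $N_+$ be the total number of P data of the PU learner.
  \begin{enumerate}
    \item[(a)] On $\cP^1$ and $\cP^2$, $\fM_\pn\le\pi\delta\exp(-2n_-w\delta/(1-\pi))$. Moreover, $\fM_\pu\ge\pi\delta/8$ on $\cP^1$ if $32n_\un w\delta^2\le1$, and on $\cP^2$ if $64N_+w\delta^2\le\pi$.
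    \item[(b)] On $\cP^3$, $\fM_\pn\le(\pi/R)\exp(-n_-w/(1-\pi))$. Moreover, $\fM_\pu\ge\pi/(2R)$ if $R\ge2\exp(2N_+w/\pi)$.
  \end{enumerate}
\end{lemma}

%-------------------------------------------------------------------------
\section{Conclusions}

We asked whether PU learning can match an arbitrary PN learner on an arbitrary distribution. It can, at a price that is nearly linear in the ratio $\beta$ of \eqref{eq:beta} (Theorem~\ref{thm:main}). Up to a constant factor in the excess risk, the worst-case price is of order $\pi\beta$, and it is exponentially small in $1/\beta$ for separable classes (Theorems~\ref{thm:excess}--\ref{thm:finite}). Every convergence rate for the expected excess risk in supervised classification thus yields a rate for PU learning, and the conversion in Theorem~\ref{thm:asymptotic} cannot be improved in general.

%-------------------------------------------------------------------------
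%-------------------------------------------------------------------------
\appendix
\section{Proofs}
\label{sec:Proof}

We prove Lemmas~\ref{thm:unbiased} and \ref{thm:two-bits} first, then Theorems~\ref{thm:main}--\ref{thm:small}, and finally the lower bounds. In the proofs of Theorems~\ref{thm:main}--\ref{thm:small} we write $n=n_-$. We also assume there that $\beta$ is smaller than a suitable absolute constant, since otherwise the learner $B=0$, whose risk is $\pi$, satisfies the claims.

%-------------------------------------------------------------------------
\subsection{Proof of Lemma~\ref{thm:unbiased}}

Consider $k=1$. By the definition of $Q$,
\[ \bE_Q[\lambda(S)f(X)]=q\lambda(0)\,\bE_-[f]+\frac{\pi}{1+\pi}\big(\lambda(0)+\lambda(1)\big)\bE_+[f]=\bE_{p_\delta}[f]. \]
In particular $\bE_Q[\lambda(S)]=1$, and hence $\bE[\hat f\mid X_0]=\bE_{p_\delta}[f]$. Since $q\ge1/3$ and $\delta\le\pi\le1/2$, we have $|\lambda|\le3$, and the density of $X$ under $Q$ is at most $2\pi p_++p_-\le(2\pi/\delta)p_\delta$. Therefore
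\[ \Var(\hat f)\le\frac9K\bE\big[(f(X_1)-f(X_0))^2\big]=\frac{18}K\Var_Q(f)\le\frac{36\pi}{K\delta}\Var_{p_\delta}(f)\le\Var_{p_\delta}(f). \]
As the means agree, this gives $\bE[\hat f^2]\le\bE_{p_\delta}[f^2]$.

For general $k$, let $\tilde X_1,\ldots,\tilde X_k$ be independent draws from $p_\delta$. Let $f_j$ be obtained by integrating the first $j$ arguments of $f$ against $\nu_1,\ldots,\nu_j$ and setting the others to $\tilde X_{j+1},\ldots,\tilde X_k$. Apply the case $k=1$ conditionally on $\nu_1,\ldots,\nu_{j-1},\tilde X_{j+1},\ldots,\tilde X_k$. It gives $\bE[f_j]=\bE[f_{j-1}]$ and $\bE[f_j^2]\le\bE[f_{j-1}^2]$, and $f_k=\hat f$.
\qed

%-------------------------------------------------------------------------
\subsection{Proof of Lemma~\ref{thm:two-bits}}

The function $v$ is $1$-Lipschitz and $v\ge\epsilon$. Differentiation gives
\begin{equation}
  \label{eq:second}
  v''=\frac{\epsilon^2}{v^3},\qquad
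  \varphi''=\frac{2\epsilon}{v^3}+\frac1{v^2}-\frac{2\epsilon^2}{v^4}\ge\frac1{v^2},\qquad
  \chi''(\eta)=\frac1{(1-\eta)(1-\eta+\epsilon)}.
\end{equation}
Let $\eta=\bE[Z]$, $\eta'=\bE[Z']$, $\delta=1-\eta'$ and $\tau=\Cov(Z,Z')$. If $\tau=0$, the left-hand side of the lemma vanishes. Otherwise $\eta,\eta'\in(0,1)$ and $|\tau|\le\eta'\delta\le\min\{\delta,1/4\}$.

Write $D_f(h)=f(\eta+h)-f(\eta)-f'(\eta)h\ge0$. Computing the conditional means of $Z$, we obtain
\begin{align}
  \label{eq:clean}
  \Delta_f(Z\mid Z')&=\eta'D_f(\tau/\eta')+\delta D_f(-\tau/\delta),\\
  \label{eq:noisy}
  \Delta_f(Z\mid S')&=(\eta'/2)D_f(\tau/\eta')+(1-\eta'/2)D_f\big({-\tau}/(2-\eta')\big).
\end{align}
For $f=v$, the first term of \eqref{eq:clean} is at most $2\Delta_v(Z\mid S')$. It remains to bound $H=\delta D_v(-\tau/\delta)$.

Put $\bar v=v(\eta)$. The concavity of the square root gives $D_v(h)\le h^2/(2\bar v)$, and the Lipschitz property gives $D_v(h)\le2|h|$. Thus
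\[ H\le\min\big\{\tau^2/(2\delta\bar v),\;1/2\big\}. \]
By Taylor's theorem, the second term of \eqref{eq:noisy} is at least $\tau^2/8$ times the infimum of $f''$ over the points of $(0,1)$ within distance $|\tau|$ of $\eta$. The same holds with the two bits exchanged, \emph{with the same $\tau$}. Using \eqref{eq:second} and $|\tau|\le\delta$, we get
\[ \Delta_\varphi(Z\mid S')\ge\frac{\tau^2}{8(\bar v+|\tau|)^2},\qquad
   \Delta_\chi(Z'\mid S)\ge\frac{\tau^2}{16\delta(2\delta+\epsilon)}. \]
There are three cases.
\begin{itemize}
  \item If $\delta\le\bar v$, then $2\delta+\epsilon\le3\bar v$, and $24\Delta_\chi(Z'\mid S)\ge\tau^2/(2\delta\bar v)\ge H$.
  \item If $\delta>\bar v$ and $|\tau|\le\bar v$, then $16\Delta_\varphi(Z\mid S')\ge\tau^2/(2\bar v^2)\ge H$.
  \item If $|\tau|>\bar v$, then $16\Delta_\varphi(Z\mid S')\ge1/2\ge H$. \qed
\end{itemize}

%-------------------------------------------------------------------------
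\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Reduction to Bayes risks}
Let $r(p)$ be the right-hand side of \eqref{eq:main}. We claim that it suffices to find, for each finitely supported prior on $\cP_\pi$, a PU learner whose average risk is at most the average of $r(p)$.

Up to null sets, the PU learners form the subset $\{0\le B\le1\}$ of an $L^\infty$ space over Lebesgue measure, which is convex and weak-$*$ compact. Each map $B\mapsto I_p(B)$ is affine, and it is weak-$*$ continuous because the data have a density. For a finite family $\cP$, the risk vectors $(I_p(B))_{p\in\cP}$ hence form a compact convex set. If this set missed $\{x:x_p\le r(p)\text{ for all }p\in\cP\}$, a strictly separating hyperplane would give a prior on $\cP$ under which every learner has average risk above the average of $r(p)$. In the absence of such a prior, the closed sets $\{B:I_p(B)\le r(p)\}$ have the finite intersection property. By compactness they then have a common element, which proves the claim.

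Fix a finitely supported prior. Draw $p$ from it, and draw all data independently given $p$. Let $\cD_{s,t}$ consist of $\cX_+$, $s$ N data and $t$ pairs. Let $(X,Z,S)$ be a fresh triple from $Q$, and define
\[ \eta_{s,t}=\bE[Z\mid X,\cD_{s,t}],\qquad F_f(s,t)=\bE[f(\eta_{s,t})],\qquad V=F_{v_0}. \]
For convex $f$, Jensen's inequality shows that $F_f$ is nondecreasing in $s$ and $t$. Moreover, $\bE[\eta_{s,t}]=1-q\le2\pi$ for all $s$ and $t$. By \eqref{eq:risk-z}, the least average risk attainable from $\cD_{s,t}$ is
\begin{equation}
  \label{eq:bayes}
  (1+\pi)\,\bE\big[\min\{\eta_{s,t}/2,\,1-\eta_{s,t}\}\big]=\tfrac12-\tfrac34(1+\pi)V(s,t).
\end{equation}

\paragraph{Step 2: Exchanging one N datum}
Let $\Psi=2v+16\varphi+24\chi$. We show that for all $s,t\ge0$,
\begin{equation}
  \label{eq:exchange}
  q\,\{F_v(s+1,t)-F_v(s,t)\}\le F_\Psi(s,t+1)-F_\Psi(s,t).
\end{equation}
Take a second fresh triple $(X',Z',S')$, and let $W=(\cD_{s,t},X,X')$. By \eqref{eq:stream}, Lemma~\ref{thm:two-bits} applies conditionally on $W$. The two triples are exchangeable given $\cD_{s,t}$, so the conditional gains $\Delta_\chi(Z'\mid S)$ and $\Delta_\chi(Z\mid S')$ have the same expectation. Taking expectations in the lemma therefore gives
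\[ \bE\big[v(\bE[Z\mid W,Z'])\big]-\bE\big[v(\bE[Z\mid W])\big]\le F_\Psi(s,t+1)-\bE\big[\Psi(\bE[Z\mid W])\big]. \]
Since $\Psi-v$ is convex, we also have
\[ \bE\big[v(\bE[Z\mid W])\big]-F_v(s,t)\le\bE\big[\Psi(\bE[Z\mid W])\big]-F_\Psi(s,t). \]
Adding the two inequalities, we see that $\bE[v(\bE[Z\mid W,Z'])]-F_v(s,t)$ is at most the right-hand side of \eqref{eq:exchange}.

Now $Q(Z'=0)=q$ for every $p$, so $Z'$ is independent of $(p,\cD_{s,t},X,Z)$. Given $Z'=0$, the point $X'$ is one more N datum. Given $Z'=1$, it is one more P datum, whose gain is nonnegative. Hence
\[ \bE\big[v(\bE[Z\mid W,Z'])\big]\ge qF_v(s+1,t)+(1-q)F_v(s,t), \]
and \eqref{eq:exchange} follows.

\paragraph{Step 3: The size of the potential}
Let $\kappa=2+32/\epsilon\le33/\epsilon$ and $h=v-v_0$. Then
\[ \Psi=\kappa v_0+\Theta,\qquad\text{where}\quad\Theta=\kappa h-16\ln v+24\chi. \]
Note that $\chi'(\eta)=\epsilon^{-1}\ln(1+\epsilon/(1-\eta))>0$. On $[0,1]$ we have $0\le h\le\epsilon$, $|\ln v|\le\ln(1/\epsilon)$ and $-3/2\le\chi\le\ln(1/\epsilon)$. On $[0,1/3]$ we have $|h'|\le3\epsilon$, $|(\ln v)'|\le3$ and $|\chi'|\le3/2$. Treating $\eta\le1/3$ and $\eta>1/3$ separately, we obtain
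\[ |h(\eta)-h(0)|\le3\epsilon\eta,\qquad|\Theta(\eta)-\Theta(0)|\le C\eta\ln(1/\epsilon). \]
Because $\bE[\eta_{s,t}]\le2\pi$, any two values of $F_h$ differ by at most $12\pi\epsilon$, and any two values of $F_\Theta$ differ by at most $C\pi\ln(1/\epsilon)$.

\paragraph{Step 4: Exchanging all N data}
For an integer $T\ge1$, define
\[ d(T)=\sup_{t\ge0}\max\{V(n,t)-V(0,t+T),\,0\},\qquad \gamma_T=\frac n{qT},\qquad b(T)=\pi\gamma_T\ln(e+1/\gamma_T). \]
Since $-\eta\le v_0(\eta)-v_0(0)\le0$, we have $d(T)\le2\pi$. We claim that for an absolute constant $C_0$,
\begin{equation}
  \label{eq:recursion}
  d(3T)\le d(T)/6+C_0\,b(T).
\end{equation}
This is immediate if $\gamma_T>1/800$. Otherwise choose $\epsilon=400\gamma_T\le1/2$, so that $2\kappa\gamma_T\le1/6$. Fix $t$, and suppose that $x=V(n,t)-V(0,t+3T)$ is positive. Sum \eqref{eq:exchange} at $(s,t')$ over $0\le s<n$ and $t+T\le t'<t+2T$. The left-hand side telescopes in $s$ and the right-hand side in $t'$:
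\[ q\sum_{t'}\{F_v(n,t')-F_v(0,t')\}\le\sum_s\{F_\Psi(s,t+2T)-F_\Psi(s,t+T)\}. \]
By Step 3 and the monotonicity of $V$, this implies
\[ qT(x-12\pi\epsilon)\le n\kappa\{V(n,t+2T)-V(0,t+T)\}+Cn\pi\ln(1/\epsilon). \]
The expression in braces equals
\[ \{V(n,t+2T)-V(0,t+3T)\}+\{V(n,t)-V(0,t+T)\}-x, \]
which is at most $2d(T)$. Dividing by $qT$ gives $x\le2\kappa\gamma_Td(T)+C_0b(T)$, which proves \eqref{eq:recursion}.

We have $b(T)\le3b(3T)$ and $d(1)\le2\pi\le2b(1)$. By induction, \eqref{eq:recursion} gives $d(T)\le\max\{2,6C_0\}\,b(T)$ whenever $T$ is a power of $3$. Take the largest such $T\le M/2$. Then $2\beta\le\gamma_T\le12\beta$ by \eqref{eq:M}, so that $d(T)\le C\pi\beta\ln(e+1/\beta)$.

The average risk of $A$ is at least the value of \eqref{eq:bayes} at $(n,0)$. The Bayes learner based on $\cD_{0,T}$ exceeds that value by at most $\frac32d(T)$, and it uses only $\cX_+$ and $T$ pairs. Step 1 completes the proof.
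\qed

%-------------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:excess}}

Let $K=\lfloor M/(16n)\rfloor-1$. Since $M/n\ge1/\beta$ and $\beta$ is small, we have $K\ge36$ and $1/K\le32\beta$. Put $\delta=36\pi/K\le\pi$ and $N=4n(K+1)$, so that $2N\le M/2$. Each of the two steps below uses $N$ pairs. We omit the subscript $p$.

\paragraph{Step 1: Tolerating contamination}
We construct a learner $A_1$ that receives $\cX_+$, $N$ pairs, and $4n$ points drawn from $p_\delta$. For each ordered tuple $J$ of $n$ distinct indices of these points, let $g_J$ be the output of $A$ when the points in $J$ serve as its N data. Let $\rho_0$ be the uniform distribution on tuples, and compute $\widehat I$ from the $N$ pairs. Define
\[ \hat\rho(J)\propto\exp(-n\widehat I(g_J)),\qquad A_1=\sum\nolimits_J\hat\rho(J)g_J. \]
The distribution $\hat\rho$ minimizes $\bE_{J\sim\rho}[\widehat I(g_J)]+\KL(\rho\,\|\,\rho_0)/n$ over $\rho$.

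For a fixed $g$, the summand $\zeta=(1+\pi)(1-3S)g(X)$ of $\widehat I(g)$ satisfies $|\zeta|\le3$. The marginal mean of $g$ is at most $\pi+I(g)\le2\pi+\cE(g)$, so $\bE[\zeta^2]\le\frac32(\cE(g)+6\pi)$. Since $n/N\le1/3$ and $e^u\le1+u+u^2$ for $|u|\le1$,
\[ \ln\bE\big[e^{n(I(g)-\widehat I(g))}\big]\le(n^2/N)\,\bE[\zeta^2]\le n\,h(g),\qquad h(g):=(\cE(g)+6\pi)/K. \]
Condition on $\cX_+$, on the $4n$ points, and on which of them came from the component $p_+$ of $p_\delta$. The Donsker--Varadhan inequality states that $\bE_\rho[u]\le\KL(\rho\,\|\,\rho_0)+\ln\bE_{\rho_0}[e^u]$ for all $\rho$ and $u$. Apply it to $\hat\rho$ and $u(J)=n(I-\widehat I-h)(g_J)$. By Jensen's inequality, the logarithmic term has nonpositive expectation over the pairs. Together with the minimizing property of $\hat\rho$, this gives, for any $\rho$ that does not depend on the pairs,
\begin{equation}
  \label{eq:gibbs}
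  (1-1/K)\,\bE\big[\bE_{J\sim\hat\rho}[\cE(g_J)]\big]\le\bE_{J\sim\rho}[\cE(g_J)]+\KL(\rho\,\|\,\rho_0)/n+6\pi/K.
\end{equation}

Let $b$ be the number of points that came from $p_+$, so that $\bE[b]=4n\delta$. If $b\le2n$, let $\rho$ be uniform on the tuples that avoid these points. Then
\[ \KL(\rho\,\|\,\rho_0)=\sum_{i=0}^{n-1}\ln\frac{4n-i}{4n-b-i}\le n\ln(1+b/n)\le b. \]
Given the positions of the contaminated points, each such tuple is a sample from $p_-$, so $\cE(g_J)$ has expectation $\cE(A)$. If $b>2n$, which has probability at most $2\delta$, let $\rho=\rho_0$ and bound the excess risk by one. Averaging \eqref{eq:gibbs} yields
\begin{equation}
  \label{eq:a1}
  (1-1/K)\,\cE(A_1)\le\cE(A)+6\delta+6\pi/K.
\end{equation}

\paragraph{Step 2: Removing the contaminated data}
Fix $\cX_+$, the $N$ pairs of Step 1 and a test point $x$. Regard the output of $A_1$ at $x$ as a function $f\in[0,1]$ of the $4n$ points. Form $\hat f$ from $N$ fresh pairs as in Lemma~\ref{thm:unbiased}, and define
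\[ B(x)=\hat f^2/\big(\hat f^2+(1-\hat f)^2\big). \]
This is a PU learner, since no point from $p_\delta$ is actually drawn. The denominator is at least $1/2$, and the estimator of $1-f$ is $1-\hat f$. Lemma~\ref{thm:unbiased} thus gives
\[ \bE[B(x)]\le2\bE[f^2]\le2\bE[A_1(x)],\qquad \bE[1-B(x)]\le2\bE[(1-f)^2]\le2\bE[1-A_1(x)]. \]
With $\mu=\pi p_+-(1-\pi)p_-$, the excess risk is $\cE(g)=\int_{\mu<0}|\mu|g+\int_{\mu>0}\mu(1-g)$. Hence $\cE(B)\le2\cE(A_1)$. By \eqref{eq:a1} and $K\ge36$, we conclude that $\cE(B)\le3\cE(A)+C\pi\beta$.
\qed

%-------------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:small}}

Let $N=\lfloor M/2\rfloor+1$, $r=2n/(qN)\le8\beta$ and $\zeta=e^{-1/(16r)}$. Since $\beta$ is small, $r\le1$ and $\zeta\le1/2$. Consider $N$ independent triples $(X_i,z_i^*,S_i)$ from $Q$. We first recover most of the hidden labels $z^*$ from $\cX_+$ and the pairs.

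\paragraph{Step 1: The estimator}
Let $\cZ$ be the set of labelings $z\in\{0,1\}^N$ with at least $qN/2=n/r$ zeros. Given $z\in\cZ$ and a permutation $\sigma$, read $z_{\sigma(1)},z_{\sigma(2)},\ldots$ up to the $n$-th zero, and call the resulting word $\omega(\sigma,z)$. No such word is a proper prefix of another.

A permutation $\sigma$ and a word $\omega$ select $n$ points, namely those at which a zero was read. Define $h_{\sigma,\omega}\in[0,1]^N$ to be $0$ at the selected points. At every other point, let it be the prediction of $A$ trained on $\cX_+$ with the selected points as N data. With $\sigma$ uniformly random, let
\[ \psi(z)=\bE_\sigma\|h_{\sigma,\omega(\sigma,z)}-z\|_1,\qquad \ell(h)=\sum\nolimits_i(1-4S_i)h_i. \]
Let $\hat z$ minimize $\ell(z)+4\psi(z)$ over $\cZ$, with ties broken lexicographically.

\paragraph{Step 2: A uniform deviation bound}
Condition on $\cX_+$, all $X_i$ and $z^*$. The vectors $h_{\sigma,\omega}$ are then fixed, and the $S_i$ are independent with means $z_i^*/2$. For a fixed $h\in[0,1]^N$, the difference $\ell(h)-\ell(z^*)$ has mean $\|h-z^*\|_1$, and its $i$-th summand ranges over an interval of length at most $4|h_i-z_i^*|$. Define
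\[ G(h)=\tfrac12\|h-z^*\|_1-\ell(h)+\ell(z^*). \]
Hoeffding's lemma gives $\ln\bE[e^{G(h)/4}]\le-\frac18\|h-z^*\|_1+\frac18\|h-z^*\|_2^2\le0$.

Suppose that each bit of $z^*_{\sigma(1)},\ldots,z^*_{\sigma(N)}$ is flipped independently with probability $\zeta$, and let $e^{-\Gamma_\sigma(\omega)}$ be the probability that the result begins with $\omega$. These events are disjoint for different words, so $\sum_\omega e^{-\Gamma_\sigma(\omega)}\le1$. Consequently,
\[ \Xi_\sigma=\max_\omega\{G(h_{\sigma,\omega})-4\Gamma_\sigma(\omega)\} \]
satisfies $\bE[e^{\Xi_\sigma/4}]\le1$, and hence $\bE[\Xi_\sigma]\le0$, for every $\sigma$.

Let $z\in\cZ$ have $k$ zeros. Under a random $\sigma$, a given zero is read with probability $n/k$ and a given one with probability $n/(k+1)$. Both are at most $r$. A position that is read contributes $\ln(1/\zeta)$ to $\Gamma_\sigma$ if $z_i\ne z_i^*$, and $-\ln(1-\zeta)\le2\zeta$ otherwise. By the choice of $\zeta$,
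\[ 4\,\bE_\sigma[\Gamma_\sigma(\omega(\sigma,z))]\le\tfrac14\|z-z^*\|_1+8r\zeta N. \]
The function $G$ is $4$-Lipschitz in $\|\cdot\|_1$, so $G(z)\le\bE_\sigma[G(h_{\sigma,\omega(\sigma,z)})]+4\psi(z)$. Combining these bounds, we have simultaneously for all $z\in\cZ$,
\begin{equation}
  \label{eq:labeling}
  \tfrac14\|z-z^*\|_1\le\ell(z)+4\psi(z)-\ell(z^*)+8r\zeta N+\bE_\sigma[\Xi_\sigma].
\end{equation}

\paragraph{Step 3: The risk}
If $z^*\in\cZ$, then $\ell(\hat z)+4\psi(\hat z)-\ell(z^*)\le4\psi(z^*)$. By \eqref{eq:labeling}, the conditional expectation of $\|\hat z-z^*\|_1$ is then at most $16\psi(z^*)+32r\zeta N$.

Given $z^*\in\cZ$ and $\sigma$, the selected points form a sample from $p_-$, and every other point is an independent draw from its own class. Let $e_+$ and $e_-$ be the expected error rates of $A$ under $p_+$ and $p_-$. It follows that
\[ \bE[\psi(z^*)\mathbf 1\{z^*\in\cZ\}]\le N\big((1-q)e_++qe_-\big)\le2N\,I_p(A). \]
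Chernoff's bound gives $\Pr[z^*\notin\cZ]\le e^{-qN/8}\le e^{-1/(4r)}$. Altogether,
\[ \bE\|\hat z-z^*\|_1/N\le32I_p(A)+Ce^{-c/\beta}. \]

To classify $x$, the learner $B$ inserts the pair $(x,0)$ at a uniformly random position $i$ among its $N-1$ pairs, and outputs $\hat z_i$. Given $S_i=0$, an event of probability $1/(1+\pi)\ge1/2$, the $i$-th point and its label follow $p$. Therefore
\[ I_p(B)=\frac1N\sum_{i=1}^N\Pr[\hat z_i\ne z_i^*\mid S_i=0]\le\frac2N\,\bE\|\hat z-z^*\|_1\le64I_p(A)+Ce^{-c/\beta}. \]
\qed

%-------------------------------------------------------------------------
\subsection{Proof of Lemma~\ref{thm:families}}

\paragraph{Part (a)}
The PN learner predicts $+1$ on the message cells and $-1$ on the purely negative cell. If an N datum falls into the message cell $(j,s)$, then $\theta_j=s$, and the learner predicts optimally on both target cells of $j$. On the remaining target cells it predicts arbitrarily. It misses a given $j$ with probability at most $\exp(-2n_-w\delta/(1-\pi))$, and a miss costs at most $4w\delta$. Since $4kw=\pi$, the upper bound follows.

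For the lower bound we use Assouad's method \citep{tsybakov09}. Flipping one $\theta_j$ affects four cells. On $\cP^1$, only the distribution of the U data changes, and the $\chi^2$-divergence per datum is at most $4(2w\delta)^2/w=16w\delta^2$. On $\cP^2$, only the distribution of the P data changes, and the $\chi^2$-divergence per datum is at most $16w\delta^2/(\pi(1-\delta))\le32w\delta^2/\pi$. Under the stated conditions, the KL divergence between the two distributions of the training set is thus at most $1/2$. By Pinsker's inequality, so is their total variation distance.

With $\theta$ uniformly random, any PU learner therefore disagrees with the Bayes classifier at each point of a target cell with probability at least $1/4$. Disagreement on a whole target cell costs at least $w\delta$. The average excess risk is hence at least $2kw\delta/4=\pi\delta/8$.

\paragraph{Part (b)}
The PN learner predicts $-1$ on the further negative cell and on every cell that contains an N datum, and $+1$ elsewhere. Its risk is at most $kw\exp(-n_-w/(1-\pi))$, and $kw=\pi/R$.

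For the lower bound, choose the negative cells uniformly and independently. The U data carry no information about them. Given the P data, the negative cell of a group is uniform over the cells of that group that are empty of P data. If there are at least two empty cells, predicting $+1$ on the whole group is optimal, and the posterior risk on the group is $w$.

Each positive cell is empty with probability $(1-w/\pi)^{N_+}\ge\exp(-2N_+w/\pi)$, as $w/\pi\le1/2$. The number of empty positive cells in a group thus has mean at least $2$. These events are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, some positive cell of the group is empty with probability at least $1/2$. The Bayes risk is therefore at least $kw/2=\pi/(2R)$.
\qed

%-------------------------------------------------------------------------
\subsection{Proofs of Theorem~\ref{thm:finite} and of the converse in Theorem~\ref{thm:asymptotic}}
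\label{sec:proof-lower}

\paragraph{Theorem~\ref{thm:finite}}
Recall that $\beta M=n_-/(1-\pi)\ge n_-$. If $n_\un\ge m/\pi$, then $N_+=n_++m\le2m\le4\pi M$. Otherwise $n_\un\le2M$.

For (a), let $\delta=\beta/(256L)$ and $k=\lfloor\pi\delta\beta M/(2L)\rfloor$. The assumption gives $k\ge1$, and hence
\[ L/(2\beta M)\le w\delta\le L/(\beta M),\qquad Mw\delta^2\le1/256. \]
Use $\cP^2(k,\delta)$ if $n_\un\ge m/\pi$ and $\cP^1(k,\delta)$ otherwise. Lemma~\ref{thm:families}(a) gives $\fM_\pu\ge\pi\delta/8$ and $\fM_\pn\le\pi\delta e^{-L}$.

For (b), let $R=\lceil2e^{16L/\beta}\rceil\le3e^{16L/\beta}$ and $k=\lfloor\pi\beta M/(LR)\rfloor$. Again $k\ge1$, and hence
\[ L/(\beta M)\le w\le2L/(\beta M),\qquad 2N_+w/\pi\le16L/\beta. \]
Lemma~\ref{thm:families}(b) gives $\fM_\pu\ge\pi/(2R)$ and $\fM_\pn\le\pi e^{-L}/R$ on $\cP^3(k,R)$.
\qed

\paragraph{The converse in Theorem~\ref{thm:asymptotic}}
Let $\pi=1/2$ and $0<a\le1$. In each case we take countably many families, together with their mirror images under the exchange of the two classes. We place them on disjoint sets of cells and let $\cP$ be their union. Any datum tells the PN learner which family it is in. By symmetry, it suffices to bound the risk of PU learning from below. Each family has a single marginal density, so the lower bounds hold with infinite U data.

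For (a), take $\cP^2(k,\delta)$ with $\delta=2^{-i}$, $i\ge2$, and $k=\lceil\delta^{1-1/a}\rceil\le2\delta^{1-1/a}$. Lemma~\ref{thm:families}(a) gives
\[ \fM_\pn(n)\le\sup\nolimits_\delta\,\delta\exp(-n\delta^{1/a}/4)=\cO(n^{-a}). \]
The same lemma gives a PU lower bound $\delta/16$ whenever $16n\delta^{1+1/a}\le1$. The largest such $\delta$ is of order $n^{-a/(1+a)}$.

For (b), take $\cP^3(k,R)$ with $R=2^i$, $i\ge1$, and $k=\lceil R^{1/a-1}\rceil$, so that $R^{-1/a}/4\le w\le R^{-1/a}/2$. Lemma~\ref{thm:families}(b) gives
\[ \fM_\pn(n)\le\sup\nolimits_R\,R^{-1}\exp(-nR^{-1/a}/2)=\cO(n^{-a}). \]
Let $R$ be the smallest power of two that is at least $(4n/(a\ln n))^a$. For large $n$ we have $2\exp(2nw/\pi)\le2n^{a/2}\le R$. The PU lower bound $1/(4R)$ then applies, and it is of order $(\ln n/n)^a$.
\qed

\end{document}
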